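# THE COST OF THE k-TH PREFERENCE CYCLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A search for preference cycles can reuse comparisons, so later reports may cost much less than the first. We ask how much of this saving can be guaranteed. Suppose every ranking of $n$ systems contradicts at least $\rho n^2$ majority preferences, and almost all pairs have gap at least $\Delta$. Any false report may occur with probability at most $\alpha$. With $\ell=\log(k/\alpha)$, we show that reporting $k$ cyclic triangles requires order
$$\Delta^{-2}\left[\rho^{-1}+\min\{k\ell,\,(k\ell/\rho)^{2/3}\}\right]$$
labels. For large $n$ and $\ell\le\rho^{-1/3}$, one procedure that knows neither $k$ nor $\rho$ attains this cost. The bounds agree up to universal constants, except in a polylogarithmic window around $k=1/\rho$, where they agree up to a polylogarithmic factor. First discovery costs $\Theta(\Delta^{-2}[\rho^{-1}+\log(1/\alpha)])$, which gives an optimal $O(1/\rho)$-query test of transitivity. The search rests on a structural theorem: a tournament has a constant fraction of its feedback arc number in edges that close many triangles among similarly behaving vertices.

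## 1 INTRODUCTION

When pairwise evaluations of saved models admit no consistent ranking, cyclic triangles show where ranking fails. Anonymous (2027) search for such triangles with noisy comparisons and keep reporting after the first one. In their low-rank experiment, the first report takes about 550 labels and 216 reports take at most 12000. They also observe that three cyclic groups of size $g$ support $g^3$ triangles with only $3g^2$ pairs.

These environments are favorable, since their cycles overlap heavily and are easy to locate. Elsewhere, intransitivity may consist of scattered upsets, a few erratic systems, or small cyclic groups of nearly equal strength.

We therefore ask: *if all we know is that no ranking fits well, what does the $k$-th report cost?* We measure the misfit by $\rho$, the number of majority preferences contradicted by the best ranking, divided by $n^2$. Table 1 gives the answer.

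**Table 1:** Minimax cost of $k$ reports in units of $\Delta^{-2}$ labels, with $\ell=\log(k/\alpha)$. Corollary 5.4 states the conditions and the exceptional window.

| Range | Cost | Limiting task |
|---|---|---|
| $k\ell\le\rho^{-1}$ | $\rho^{-1}$ | Locating any intransitivity |
| $\rho^{-1}\le k\ell\le\rho^{-2}$ | $k\ell$ | Confirming new pairs for each report |
| $k\ell\ge\rho^{-2}$ | $(k\ell/\rho)^{2/3}$ | Finding upsets that share supporting pairs |

Nearly $1/\rho$ reports thus come at the price of the first. A long linear phase follows, in which sharing evidence saves only a constant factor in the worst case. The exponent $2/3$ of the three-group example is guaranteed only after about $\rho^{-2}$ reports.

The lower bound uses a known ranking with independent upsets. The upper bound shows that an unknown ranking with adversarial upsets is essentially no harder. Its procedure groups sampled systems by their results against random landmarks. It then finds pairs that close many triangles within a group, and confirms a small graph built around those pairs.

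Section 2 reviews earlier work, and Section 3 fixes the task. Section 4 states the structural theorem, and Section 5 gives the procedure and the cost bounds.

## 2 RELATED WORK

**Cycle discovery from noisy comparisons.** Haddenhorst et al. (2021) test weak stochastic transitivity. They make no promise on the distance from transitivity, and their worst-case costs are quadratic in $n$ up to logarithms. Anonymous (2027) introduce the continued-discovery task used here. Their upper bounds concern a fixed candidate order or family, and their lower bound concerns prescribed cycles. Those results do not determine the cost when the procedure may choose which cycles to report.

**Testing orders.** Ergün et al. (2000) study spot-checking of total orders. Bender & Ron (2002) test acyclicity of dense digraphs with $\widetilde O(\rho^{-2})$ exact queries. For tournaments, $O(\rho^{-2})$ random triples suffice by the triangle count of Fox & Sudakov (2008). These are the best size-independent bounds we know of. Chen et al. (2024) test total orders in the distribution-free model with $\widetilde O(\sqrt n/\rho)$ queries, and their separation of long and local cycles is related to our scales. For the undirected property of being a union of cliques, Goldreich & Ron (2011) prove an adaptive bound $\widetilde O(\rho^{-1})$ and a nonadaptive bound $\Omega(\rho^{-4/3})$.

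**Tournaments far from transitive.** Fox & Sudakov (2008) prove that distance $\rho$ forces $\Omega(\rho^2n^3)$ cyclic triangles. Our structural proof starts from their balanced pivot recursion, a relative of the algorithm of Ailon et al. (2008). Long (2017) finds one subtournament in which many edges lie in linearly many triangles. Passing to that subtournament can lose a power of $\rho$ in the number of edges, whereas we need to lose only a constant.

**Borrowed techniques.** Landmark grouping is a form of locality-sensitive hashing (Indyk & Motwani, 1998). Our screening test uses staged thresholds in the spirit of Even-Dar et al. (2006). The lower bound uses the vertex-activation device of Conlon et al. (2018) and the triangle count of Chiba & Nishizeki (1985). A logarithmic price for getting many noisy answers right is familiar from Feige et al. (1994).

Our contribution is the cost of continued discovery as a function of $k$, together with the structural theorem that makes it attainable in every tournament.

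## 3 THE CONTINUED DISCOVERY TASK

An environment assigns probabilities $p_{uv}=1-p_{vu}$ to the pairs of $n$ systems. A *label* on $\{u,v\}$ is a fresh independent comparison, won by $u$ with probability $p_{uv}$. A directed triangle is *positive* if its three directions have probability above $1/2$. A procedure requests labels adaptively and reports triangles. It is *valid* if, in every environment,
$$\mathbb P\{\text{some report, at any time, is not positive}\}\le\alpha. \tag{1}$$
This is the requirement of Anonymous (2027) at threshold $1/2$.

The majority tournament $T$ has $u\to v$ when $p_{uv}>1/2$, with exact ties broken by index. Its feedback arc number $\operatorname{fas}(T)$ is the least number of backward edges in an ordering of the systems. A direction is *clear* if its probability is at least $1/2+\Delta$, and *firm* if it is at least $1/2+\Delta/2$. A pair with no clear direction is *weak*. A clear or firm triangle is a cyclic triangle whose three directions are clear or firm, respectively.

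**Assumption 3.1 (Misfit and separation).** $\operatorname{fas}(T)\ge\rho n^2$, and at most $c_0\rho n^2$ pairs are weak, where $c_0=10^{-18}$.

Throughout, $0<\rho\le10^{-3}$, $0<\Delta\le1/4$ and $0<\alpha\le1/20$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. No constant is optimized.

Let $N^*(k)$ be the least $N$ for which some valid procedure has the following property. In every environment satisfying Assumption 3.1, it reports $k$ distinct positive triangles within $N$ labels with probability at least $0.9$. Put
$$\ell=\log\frac k\alpha,\qquad \Phi=\frac1\rho+\min\left\{k\ell,\Big(\frac{k\ell}\rho\Big)^{2/3}\right\},\qquad \Xi=\sqrt{\frac k\rho}\,\log^8\frac k\rho. \tag{2}$$

## 4 CYCLIC STRUCTURE AMONG SIMILAR SYSTEMS

A triangle count alone does not tell a search where to look. We need triangles that overlap and whose vertices can be brought together cheaply.

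An *apex* of an edge is a vertex completing a cyclic triangle with it. A vertex is *neutral* for a triangle $t$ if it clearly beats all three vertices of $t$, or clearly loses to all three. The *span* $z(t)$ counts the vertices that are not neutral, including those of $t$. A small span means that few opponents distinguish the three systems.

For a scale $x\in\{1,\frac12,\frac14,\dots\}$ and a directed edge $e$, let $A_x(e)$ be the set of apexes that complete a clear triangle of span at most $xn$. With $\gamma=10^{-14}$, define
$$E_x=\{e:\ |A_x(e)|\ge\gamma xn\}.$$

**Theorem 4.1 (Edges with many local triangles).** *If at most $c_0\operatorname{fas}(T)$ pairs are weak, then*
$$\Big|\bigcup_xE_x\Big|\ge10^{-6}\operatorname{fas}(T).$$

*Proof sketch.* Recursive pivoting bounds $\operatorname{fas}(T)$ by a sum over cells, in which a triangle has weight equal to the reciprocal of the cell size. A triangle that few vertices cut usually passes to a smaller cell, where its weight grows. Hence a constant share of the weight lies on triangles cut by many vertices, and each of these has an edge with many apexes in the cell. Discarding vertices with very many backward or weak pairs then controls the spans. Appendix A gives the proof. □

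The theorem also gives a local formula for the distance from transitivity.

**Corollary 4.2 (Feedback arcs from spans).** *In every tournament, with all edges regarded as clear,*
$$\sum_t\frac1{z(t)}\le\operatorname{fas}(T)\le C\sum_t\frac1{z(t)},$$
*where $t$ ranges over the cyclic triangles.*

## 5 SEARCHING ACROSS SCALES AND THE COST OF DISCOVERY

### 5.1 Search and confirmation

The routine $\operatorname{Search}(B,s)$ takes an effort level $B=2^L$ and proposes at most $s$ pairs. For $i=0,\dots,L$, write $x=2^{-i}$ and $w=i+1$. The routine makes a *sparse run* with $m=\lceil B/w^4\rceil$. When $i\le2L/3$, it also makes a *dense run* with $m=\lceil\sqrt{B/x}/w\rceil$. Each run uses
$$r=\min\{1/x,m\}-1,\quad b=\max\{xm,1\},\quad J=\lceil1000b\rceil,\quad Q=\Big\lceil\frac B{w^2}\Big\rceil,\quad M=\Big\lceil\frac B{Lw^2}\Big\rceil.$$
A *draw* is an independent uniformly chosen system. Each run has two steps.

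**Routing.** Insert $r$ draws, called landmarks, successively into a binary search tree. Route $m$ further draws to its empty leaves. Each comparison takes the majority of an odd number $O(w/\Delta^2)$ of fresh labels, so that it errs on a clear direction with probability at most $x/100$. A fair coin compares a system with itself. The draws at one leaf form a *bucket*. Discard buckets with more than $J$ draws, and pad the others with blanks to $J$ slots.

**Screening.** A *candidate* is a pair of draws in one retained bucket. Sample $Q$ candidates without replacement, or take all if there are fewer. Apply the test of Appendix C.1 to them in turn, stopping after $M$ acceptances. This test checks whether a constant fraction of the slots complete a triangle with the pair. Let $H$ be the set of accepted pairs.

After all runs, choose a run and integers $1\le g\le|H|$ and $1\le h\le J$ that maximize $gh$ subject to
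$$g+h\min\{2g,m\}\le s. \tag{3}$$
Take $g$ accepted pairs of that run and a uniformly random set of $h$ slot indices. Return these pairs, together with the pairs joining their endpoints to the chosen slots of their own buckets. By (3), at most $s$ pairs are returned. If no pair was accepted, return nothing.

**Proposition 5.1 (Search yield).** *Let $3\le s\le B/L$. Search uses $O(B/\Delta^2)$ labels in expectation. There are universal $c_1,C_1>0$ such that the following holds under Assumption 3.1 whenever $\rho B\ge C_1$. With probability at least $c_1$, the returned pairs contain at least $c_1\mathcal Y$ triples of draws forming firm triangles, where*
$$\mathcal Y=\min\{s,\ \rho B^2/L^{16}\}. \tag{4}$$
*If also $\rho^2B\ge1$ and $s\ge B^{4/5}$, the same holds with*
$$\mathcal Y=s\sqrt B\,\min\{\rho,\ \rho^{2/3}s/B\}. \tag{5}$$

Errors in Search affect only efficiency, because reports use separate labels.

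**Algorithm 1: Multiscale search with continuing reports**

**Require:** $\Delta$, $\alpha$, and universal constants $R$, $L_0$.

1. For $L=L_0,L_0+1,\dots$, set $B=2^L$, $\lambda=L+\log(1/\alpha)$ and $s=\lfloor B/\lambda\rfloor$. If $s\ge3$, perform steps 2–4 independently $R$ times.
2. Call $\operatorname{Search}(B,s)$.
3. Take $\lceil24\lambda/\Delta^2\rceil$ fresh labels on each returned pair of distinct systems. Support a direction if its frequency is at least $1/2+\Delta/4$.
4. Report every new triangle whose three directions are supported.

### 5.2 What the k-th report costs

**Theorem 5.2 (Sufficient cost).** *Algorithm 1 is valid. Suppose Assumption 3.1 holds, together with both of the following:*

- *$k\ell\le\rho^{-2}$ or $\ell\le\rho^{-1/3}$;*
- *$k=1$ or $n\ge C(\Phi+\Xi)^2$.*

*Then, with probability at least $0.9$, it reports $k$ distinct positive triangles within $C(\Phi+\Xi)/\Delta^2$ labels.*

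Appendix D derives this from Proposition 5.1. The converse needs no restriction on $\ell$.

**Theorem 5.3 (Necessary cost).** *If $\rho n^2\ge C$, then $N^*(k)\ge c\Phi/\Delta^2$ for every $k\ge1$.*

*Proof sketch.* Reverse each pair of a known ranking independently with probability $q\ge20\rho$. After $B/\Delta^2$ labels, the detected reversals form a graph whose subgraphs all have average degree $O(1+q\sqrt B)$. Hence $k$ reports involve $\Omega(k/(1+q\sqrt B))$ distinct pairs. The posterior is a product measure, so (1) forces a log-likelihood ratio of order $\ell$ on half of these pairs. Appendix E gives the proof. □

**Corollary 5.4 (Minimax cost).** *Under the parameter conditions of both theorems, $N^*(k)=\Theta(\Phi/\Delta^2)$ unless*
$$\log^{-16}(1/\rho)<\rho k<\log^{16}(1/\rho). \tag{6}$$
*Within (6), the two bounds differ by a factor $O(\log^8(1/\rho))$.*

### 5.3 First discovery and nonadaptive designs

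For one report, no logarithm of $n$ or $1/\rho$ remains.

**Corollary 5.5 (First discovery).** *If $\rho n^2\ge C$, then*
$$N^*(1)=\Theta\big(\Delta^{-2}[\rho^{-1}+\log(1/\alpha)]\big).$$
*For every $n$, $O(1/\rho)$ exact edge queries suffice to find, with probability at least $0.9$, a cyclic triangle in any tournament with $\operatorname{fas}(T)\ge\rho n^2$.*

The second bound is optimal, since with independent upsets of density $20\rho$ it takes $\Omega(1/\rho)$ queries to see one upset.

A *nonadaptive design* chooses $P$ pairs, possibly at random, before seeing any label. It reports only triangles made of those pairs.

**Proposition 5.6 (Nonadaptive cost).** *Let $n\ge C/\rho$. A nonadaptive design that reports $k$ positive triangles with probability at least $0.9$ throughout Assumption 3.1 has $P\ge c(k/\rho^2)^{2/3}$.*

For fixed $\Delta$ and $\alpha$, adaptivity therefore lowers the first-report cost from at least $\rho^{-4/3}$ to $\rho^{-1}$. At $k\approx1/\rho$, it lowers the cost from at least $\rho^{-2}$ to $\widetilde O(\rho^{-1})$. This is consistent with the finding of Anonymous (2027) that adaptation matters most for continued output.

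## 6 DISCUSSION

The distance from the nearest ranking determines the worst-case cost of continued discovery. Erratic systems and cyclic groups of similar strength are essentially no harder to search than independent upsets.

The results have several limits. The exact order inside window (6) remains open. The upper bound for $k>1$ assumes many systems, and its third regime requires $\ell\le\rho^{-1/3}$. Unlike the method of Anonymous (2027), Algorithm 1 needs a gap input for efficiency, although not for validity. Reporting thresholds above $1/2$ are not covered. Finally, the constants are far too large for direct use, so the bounds are a benchmark for practical policies.

## REFERENCES

Nir Ailon, Moses Charikar, and Alantha Newman. Aggregating inconsistent information: Ranking and clustering. *Journal of the ACM*, 55(5), 2008.

Anonymous. Active discovery of preference cycles with anytime-valid inference. Under review at ICLR, 2027.

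Michael A. Bender and Dana Ron. Testing properties of directed graphs: Acyclicity and connectivity. *Random Structures & Algorithms*, 20(2), 2002.

Xi Chen, Yumou Fei, and Shyamal Patel. Distribution-free testing of decision lists with a sublinear number of queries. arXiv:2404.11103, 2024.

Norishige Chiba and Takao Nishizeki. Arboricity and subgraph listing algorithms. *SIAM Journal on Computing*, 14(1), 1985.

David Conlon, Jacob Fox, Andrey Grinshpun, and Xiaoyu He. Online Ramsey numbers and the subgraph query problem. arXiv:1806.09726, 2018.

Funda Ergün, Sampath Kannan, S. Ravi Kumar, Ronitt Rubinfeld, and Mahesh Viswanathan. Spot-checkers. *Journal of Computer and System Sciences*, 60(3), 2000.

Eyal Even-Dar, Shie Mannor, and Yishay Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7, 2006.

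Uriel Feige, Prabhakar Raghavan, David Peleg, and Eli Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5), 1994.

Jacob Fox and Benny Sudakov. Unavoidable patterns. *Journal of Combinatorial Theory, Series A*, 115:1561–1569, 2008.

Oded Goldreich and Dana Ron. Algorithmic aspects of property testing in the dense graphs model. *SIAM Journal on Computing*, 40(2), 2011.

Björn Haddenhorst, Viktor Bengs, and Eyke Hüllermeier. On testing transitivity in online preference learning. *Machine Learning*, 110:2063–2084, 2021.

Piotr Indyk and Rajeev Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *STOC*, 1998.

Eoin Long. Large unavoidable subtournaments. *Combinatorics, Probability and Computing*, 26, 2017. arXiv:1502.05187.

---

Appendix A proves the structural results. Appendices B–D analyze the procedure, and Appendix E proves the lower bounds.

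## A EDGES WITH MANY LOCAL TRIANGLES

**Proof of Theorem 4.1.**

*Step 1: choosing pivots.* For a nonempty vertex set $S$, let $\tau(S)$ count its cyclic triangles. A vertex *cuts* a cyclic triangle $t$ if it belongs to $t$, or has both an in-neighbor and an out-neighbor in $t$. Such a vertex is an apex of an edge of $t$. Call $t\subseteq S$ *thin in $S$* if at most $|S|/400$ vertices of $S$ cut it, and *thick* otherwise.

Some $v\in S$ has all of the following properties:

1. Its in-degree and out-degree in $S$ are at most $0.9|S|$.
2. It lies in at most $60\tau(S)/|S|$ cyclic triangles of $S$.
3. It cuts at most $1/20$ of the thin triangles of $S$.

To see this, note that a triple has at most one source and one sink. Therefore
$$\sum_{v\in S}\{d^+(v)^2+d^-(v)^2\}\le4\binom{|S|}3+|S|(|S|-1)\le\tfrac23|S|^3.$$
By Markov's inequality, a uniform $v$ violates property 1 with probability at most $(2/3)/0.81<5/6$. It violates each other property with probability at most $1/20$. These bounds sum to less than one.

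Starting with all vertices, choose such a pivot, put its in-neighbors before it and its out-neighbors after it, and recurse on both sides. Call the sets encountered *cells*. Each cell is an interval of the final order, and sizes shrink by a factor of at least $10/9$ along a chain of cells.

Let $F\ge\operatorname{fas}(T)$ be the number of backward edges, and put $W=\sum_S\tau(S)/|S|$. A backward edge forms a cyclic triangle with the pivot that separated its endpoints. Property 2 gives $F\le60W$.

*Step 2: thick triangles carry constant weight.* Split $W=W_{\rm thin}+W_{\rm thick}$. A triangle that the pivot does not cut lies in a child cell. Properties 1 and 3 give
$$W\ge\tfrac{19}{20}\cdot\tfrac{10}9\,W_{\rm thin},\qquad\text{so}\qquad W_{\rm thick}\ge W/19.$$
Call $(S,e)$ an *incidence* if $e$ lies in the cell $S$ and has at least $|S|/1200$ apexes there. Every thick triangle contains such an edge, and each edge is in at most $|S|$ triangles of $S$. The number of incidences is therefore at least $W_{\rm thick}\ge F/1140$.

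*Step 3: removing erratic vertices.* Put $K=10^9$, so that $c_0=K^{-2}$. Let $\mathrm{bk}(u)$ and $\mathrm{wk}(u)$ count the backward edges and weak pairs at $u$. Call $u\in S$ *erratic in $S$* if $\mathrm{bk}(u)>K|S|$ or $\mathrm{wk}(u)>|S|/K$. Let $o(S)$ count these vertices. Summing a geometric series along the cells containing each vertex gives
$$\sum_S|S|\,o(S)\le10\sum_u\Big(\frac{\mathrm{bk}(u)}K+K\,\mathrm{wk}(u)\Big)\le\frac{40F}K.$$
If $o(S)>|S|/4800$, discard all incidences of $S$. Otherwise discard those whose edge has an erratic endpoint. Either case loses at most $2400|S|\,o(S)$ incidences. The total loss is at most $96000F/K$, so at least $F/2280$ incidences remain.

*Step 4: counting distinct edges.* Let $(S,e)$ remain. Since $S$ is an interval, an apex of $e$ outside $S$ has a backward edge with an endpoint of $e$. The total number of apexes of $e$ therefore lies between $|S|/1200$ and $(2K+1)|S|$. Thus $e$ determines $|S|$ up to a factor $1200(2K+1)$, and it occurs in at most 300 remaining incidences. After also removing weak edges, at least $F/684000-F/K^2\ge10^{-6}F$ distinct edges remain.

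*Step 5: bounding spans.* Take one of these edges $e$, with a remaining incidence $(S,e)$. At least
$$|S|\Big(\frac1{1200}-\frac1{4800}-\frac2K\Big)\ge\frac{|S|}{2000}$$
of its apexes in $S$ are not erratic and form no weak pair with its endpoints. Each gives a clear triangle $t$. A vertex outside $S$ is neutral for $t$ unless it has a backward edge or weak pair with a vertex of $t$. Hence $z(t)\le|S|(1+3K+3/K)\le4K|S|$.

Let $x$ be the smallest scale with $xn\ge\min\{4K|S|,n\}$. Then $xn\le8K|S|$, so $|A_x(e)|\ge xn/(16000K)\ge\gamma xn$. □

**Proof of Corollary 4.2.** No apex of $e$ is neutral for a triangle containing $e$. Hence $\sum_{t\ni e}1/z(t)\le1$. Every cyclic triangle has a backward edge in an optimal order, which gives the first inequality. For $e\in E_x$ we have $\sum_{t\ni e}1/z(t)\ge\gamma$. Summing over $\bigcup_xE_x$ counts each triangle at most three times, which gives the second. □

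## B LANDMARK TREES AND BUCKETS

### B.1 Leaf sizes

The *mass* of a leaf is the probability, given the tree, that a fresh draw is routed to it. The next lemma requires neither transitivity nor accurate comparisons.

**Lemma B.1 (Leaf mass).** *Suppose comparisons are independent across calls, and the law of the winner depends only on the unordered pair, with a fair coin for identical systems. After $r$ insertions, the leaf reached by any fixed system $u$ has expected mass at most $6/(r+6)$ and expected depth at most $6\log(r+1)$.*

*Proof.* Route $u$ as the tree grows, and let $\pi_j$ be the mass of its leaf after $j$ insertions. Condition on the past, and let $\nu$ be the law of a draw given that it reaches this leaf. The next landmark reaches the leaf with probability $\pi_j$, and then has law $\nu$.

Let $d$ be the probability that this landmark beats a fresh sample from $\nu$. Then $\mathbb Ed^2$ is the probability that the first of three independent samples beats both others, which is at most $1/3$ by symmetry. Likewise $\mathbb E(1-d)^2\le1/3$. Hence $\mathbb E\max\{d,1-d\}\le\sqrt{2/3}<5/6$, and
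$$\mathbb E[\pi_{j+1}\mid\text{past}]\le\pi_j-\pi_j^2/6.$$
For $a_j=\mathbb E\pi_j$, Jensen's inequality gives $a_{j+1}\le a_j-a_j^2/6$. Thus $1/a_{j+1}\ge1/a_j+1/6$, with $a_0=1$. The expected depth equals $\sum_{j<r}a_j$. □

Let $N_x(u)$ be the set of vertices sharing with $u$ a clear triangle of span at most $xn$.

**Lemma B.2 (Local neighborhoods).** *$|N_x(u)|\le17xn$. Consequently $|E_x|\le17xn^2$.*

*Proof.* Apply Lemma B.1 with exact comparisons in $T$ and $r=1/x-1$. Fix $v\in N_x(u)$ and a triangle witnessing this. With probability at least $(1-x)^r\ge1/\mathrm e$, every landmark is neutral for that triangle, and then $u$ and $v$ reach the same leaf. Hence $|N_x(u)|/(\mathrm en)\le6x$. □

### B.2 Rich candidates

Call a candidate *rich* if at least $\gamma b/10$ draws in its bucket complete a clear triangle with it. For a run at scale $x$, put
$$\sigma=|E_x|/n^2,\qquad\Gamma=\sigma xm^3/b^2.$$

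**Lemma B.3 (Number of rich candidates).** *If $m\ge10$, then with probability at least $c\min\{1,\Gamma\}$ there are at least $c\Gamma b$ rich candidates.*

*Proof.* Let $Y$ count the ordered triples of distinct indices among the $m$ draws whose first two systems form an edge $e\in E_x$, and whose third lies in $A_x(e)$. Then $\mathbb EY\ge c\sigma xm^3=c\Gamma b^2$.

Disjoint index triples are independent. If a triple shares an index with another, it can be counted only when its new draws lie in the set $N_x$ of a shared draw. Lemma B.2 gives
$$\mathbb EY^2\le(\mathbb EY)^2+C\{1+xm+(xm)^2\}\mathbb EY\le(\mathbb EY)^2+Cb^2\,\mathbb EY. \tag{7}$$

Let $Y'\le Y$ count the triples that also lie in one retained bucket and whose first two draws form a rich candidate. We claim that $\mathbb EY'\ge\mathbb EY/125$.

Fix an index triple, and condition on its being counted by $Y$ with edge $e$. Its third system is uniform on $A_x(e)$. Call $y\in A_x(e)$ *intact* if every landmark is neutral for the triangle formed by $e$ and $y$. Let $I$ be the intact fraction of $A_x(e)$. Since $\mathbb EI\ge(1-x)^r\ge1/\mathrm e$, we have $\mathbb P(I\ge1/6)\ge0.2$.

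When $I>0$, the endpoints of $e$ and all intact apexes have the same clear relation to each landmark. Following these relations down the tree leads to one *home leaf*. Each of these systems is routed there with probability at least $1-rx/100\ge0.99$. If $\pi$ is the mass of the home leaf, Lemma B.1 gives $\mathbb E[\pi;I>0]\le7/(r+1)$. Therefore, with probability at least $0.13$,
$$I\ge1/6\qquad\text{and}\qquad\pi\le100/(r+1).$$

Fix such a tree. With probability at least $0.97/6$, the third draw is intact and all three draws go home. The remaining $m-3$ draws are independent of this event, and they satisfy two bounds.

- Since $b=m/(r+1)$, at most $100b$ of them go home in expectation. With probability at least $0.89$, at most $997b$ do, and the bucket is retained.
- The number that are intact apexes and go home is binomial with mean at least $0.99(m-3)\gamma x/6\ge\gamma xm/10$. With probability at least $1/2$, a binomial variable is at least the floor of its mean. Counting the third draw, the bucket then holds at least $\max\{1,\gamma xm/10\}\ge\gamma b/10$ such apexes.

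Both hold with probability at least $0.39$. The claim follows from $0.13\cdot(0.97/6)\cdot0.39>1/125$.

By (7) and the Paley–Zygmund inequality, $Y'\ge\mathbb EY/250$ with probability at least $c\min\{1,\Gamma\}$. Each rich candidate accounts for at most $J\le1001b$ of these triples. □

## C SCREENING AND THE SEARCH GUARANTEE

### C.1 The screening test

Put $\beta=\gamma/10^5$. A *trial* on a candidate picks a uniform slot of its bucket. The trial fails if the slot is blank or the three systems are not distinct. Otherwise it takes $O(\Delta^{-2})$ fresh labels on each of the three pairs. It succeeds if all three frequencies along some cyclic orientation are at least $1/2+3\Delta/4$.

By Hoeffding's inequality, the number of labels can be chosen so that a clear triangle succeeds with probability at least $1/2$, while a triple that is not a firm triangle succeeds with probability at most $\beta/8$. Given the buckets, trials on one candidate are independent with a common success probability $p$. A rich candidate has $p\ge\gamma/20020\ge\beta$. Call a candidate *useful* if $p>\beta/4$. At least a fraction $\beta/8$ of the slots complete a firm triangle with a useful candidate.

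Define
$$\theta_j=\frac\beta2\Big(1+\frac1{j+1}\Big),\qquad\eta_j=\frac{\theta_j-\theta_{j+1}}2,\qquad n_j=n_02^j.$$
Choose the constant $n_0\ge16/\beta^2$ so that $\sum_{j\ge1}\exp(-2n_j\eta_j^2)\le1/2$. For $j=1,\dots,\lceil\log_2L\rceil$, the test makes $n_j$ fresh trials and rejects if their success frequency is below $\theta_j$. It accepts if no stage rejects.

**Lemma C.1 (Screening).** *A rich candidate is accepted with probability at least $1/2$. A candidate that is not useful is accepted with probability at most $B^{-2}$. For every candidate, the expected number of trials is at most $C+CL\,\mathbb P(\text{accept})$.*

*Proof.* If $p\ge\beta$, then $p-\theta_j\ge\eta_j$ at every stage, and Hoeffding's inequality gives the first claim. If $p\le\beta/4$, the last stage is passed with probability at most $\exp(-n_0L\beta^2/8)\le B^{-2}$.

For the cost, let $j_*$ be the first index with $p\ge\theta_j-\eta_j$, or infinity if there is none. A stage $j<j_*$ is passed with probability at most $\exp(-2n_j\eta_j^2)$. The stages through $j_*$ thus have expected cost at most
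$$n_1+\sum_jn_{j+1}\exp(-2n_j\eta_j^2)=O(1).$$
For $j>j_*$ we have $p\ge\theta_{j-1}-\eta_{j-1}\ge\theta_j+\eta_j$. A test that reaches stage $j_*+1$ therefore accepts with conditional probability at least $1/2$. These later stages use $O(L)$ trials and are reached with probability at most $2\mathbb P(\text{accept})$. □

### C.2 Proof of Proposition 5.1

*Cost.* Measure labels in units of $\Delta^{-2}$. By Lemma B.1, routing costs $O(mw^2)$ per run in expectation. This sums to $O(B+L^3)$ over sparse runs and to $O(B^{5/6}L^2+L^3)$ over dense runs. By Lemma C.1, screening costs $O(Q+LM)=O(B/w^2+L)$ per run. The total is $O(B)$.

*A productive scale.* Take $C_1$ large, so that $B$ is large and $m\ge10$ in every run. The other constants below do not depend on $C_1$. By Theorem 4.1, $\sum_x|E_x|/n^2\ge10^{-6}\rho$. By Lemma B.2, scales below $1/B$ contribute at most $17/B$, which is less than half of this bound. Since $\sum w^{-2}<2$, some $i\le L$ satisfies
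$$c\rho/w^2\le\sigma\le17x. \tag{8}$$
Fix this scale. We repeatedly use that $x^aw^{a'}$ is bounded for fixed $a,a'>0$.

*Accepted candidates.* A run has at most $Jm$ candidates. On the event of Lemma B.3, let $U$ count the sampled rich candidates that would be accepted without the limit $M$. Its conditional mean satisfies
$$\mu\ge c\Gamma\min\{b,Q/m\}.$$
Sampling without replacement gives $\mathbb EU^2\le\mu^2+\mu$. If $\Gamma\ge c$ and $Q/m\ge c$, the Paley–Zygmund inequality shows that, with probability at least $c$,
$$|H|\ge c\min\big\{M,\ \Gamma\min\{b,Q/m\}\big\}>0. \tag{9}$$

*The sparse run.* Here $Q\ge m$. Put $\kappa=\rho B\ge1$. By (8), $\sigma m\ge c\kappa/w^6$ and $b\ge xm\ge\sigma m/17$. Hence
$$\Gamma b=\sigma m^2\min\{1,xm\}\ge cm\min\{\sigma m,(\sigma m)^2\}\ge\frac{c\kappa B}{L^{16}},\qquad Mb\ge\frac{c\kappa B}{L^9}.$$
If $b=1$, this gives $\Gamma\ge c$. Otherwise $\Gamma=\sigma m/x\ge c/(xw^6)\ge c$. So (9) applies, and $|H|J\ge c\rho B^2/L^{16}$ with constant probability. The choice
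$$h=\min\{J,\lfloor s/3\rfloor\},\qquad g=\min\{|H|,\lfloor s/(3h)\rfloor\}$$
satisfies (3) and has $gh\ge\min\{s/6,|H|J\}$. Thus $gh\ge c\mathcal Y$ for $\mathcal Y$ in (4).

*The dense run.* Suppose $\rho^2B\ge1$ and $s\ge B^{4/5}$. By (8), $xw^2\ge cB^{-1/2}$. For large $B$, this implies
$$i\le2L/3,\qquad b=xm\ge1,\qquad m\le CB^{3/4}\le s/2.$$
Also $bm\le4Q$ and $\Gamma=\sigma m/x\ge c\rho\sqrt B/(x^{3/2}w^3)\ge c$. By (9), $|H|\ge c\min\{M,\sigma m^2\}$ with constant probability.

Take $g=\min\{|H|,\lfloor s/2\rfloor\}$ and $h=\min\{J,\lfloor s/(2m)\rfloor\}$, which satisfy (3). Since $s\le B/L$,
$$g\ge c\min\Big\{\frac s{w^2},\frac{\rho B}{xw^4}\Big\},\qquad h\ge\frac{cs}w\sqrt{\frac xB}.$$
Multiplying gives
$$gh\ge cs\sqrt B\,\min\Big\{\frac sB\cdot\frac{\sqrt x}{w^3},\ \frac\rho{\sqrt x\,w^5}\Big\}.$$
Now $\sqrt x\,w^5\le C$, and (8) gives $\rho^{2/3}\le Cx^{2/3}w^{4/3}\le C\sqrt x/w^3$. Thus $gh\ge c\mathcal Y$ for $\mathcal Y$ in (5).

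*Selection.* Only $O(B)$ candidates are screened over all runs. By Lemma C.1, every accepted candidate is useful with probability $1-O(1/B)$. With constant probability, this holds and the maximizing choice has $gh\ge c\mathcal Y$.

Given this event, consider the $gh$ combinations of a chosen pair and a chosen slot. The expected fraction forming firm triangles is at least $\beta/8$. The fraction is therefore at least $\beta/16$ with probability at least $\beta/16$. Each triple of draws arises from at most three combinations. □

## D VALIDITY AND SUFFICIENT COST

**Proof of Theorem 5.2.** Choose $R$ with $(1-c_1/2)^R\le0.02$.

*Validity.* Confirmation uses fresh labels. By Hoeffding's inequality, a direction of probability at most $1/2$ is supported with probability at most $\mathrm e^{-3\lambda}\le(\alpha/B)^3$. The same bound applies to missing a firm direction. The probability of any false report is at most $\sum_{L\ge L_0}2RB(\alpha/B)^3$, which is at most $\alpha$ for a large constant $L_0$.

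*Yield at one level.* Let $D$ be a large constant, and take the power of two $B\in[D(\Phi+\Xi),2D(\Phi+\Xi))$. Then $\rho B\ge C_1$. We show that $c_1\mathcal Y\ge k$.

First suppose $k\ell\le\rho^{-2}$. Then $B\ge Dk\ell$ and $B\ge D\Xi$. Both $B/\lambda$ and $B/L^8$ increase for large $B$. Evaluating them at these respective lower bounds gives
$$s\ge\frac{cDk}{\log D},\qquad\frac{\rho B^2}{L^{16}}\ge\frac{cD^2k}{\log^{16}D}.$$
For large $D$, (4) suffices.

Now suppose $k\ell>\rho^{-2}$, so that $\ell\le\rho^{-1/3}$. Then $B\ge D(k\ell/\rho)^{2/3}\ge\rho^{-2}$. It follows that $\lambda\le L+B^{1/6}$ and $s\ge B^{4/5}$. Since $\Xi\le C(k/\rho)^{2/3}$, we also have $B\le CDk\ell$, and so $\lambda\le C\ell\log D$. Using $\rho^{2/3}/\ell\ge\rho$ in (5),
$$\mathcal Y\ge cB^{3/2}\min\Big\{\frac\rho\lambda,\frac{\rho^{2/3}}{\lambda^2}\Big\}\ge\frac{c\rho B^{3/2}}{\ell\log^2D}\ge\frac{cD^{3/2}k}{\log^2D}.$$
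Again a large $D$ suffices.

*Distinct reports.* Summed over runs, $\sum m^2=O(B^2)$. The probability that some run repeats a system among its $m$ draws is $O(B^2/n)$, which is at most $c_1/4$ under the condition on $n$. Without repeats, distinct triples of draws are distinct triangles. For $k=1$, repeats are harmless.

Confirmation misses a firm direction with probability at most $B^{-2}\le c_1/4$. Each repetition at level $B$ therefore supports $k$ positive triangles with probability at least $c_1/2$. Some repetition does so with probability at least $0.98$.

The expected cost through this level is $O(B/\Delta^2)$. By Markov's inequality, it is at most $CB/\Delta^2$ with probability at least $0.92$. □

**Proof of Corollaries 5.4 and 5.5.** Theorem 5.3 supplies the lower bounds. We always have $\Xi\le C(k/\rho)^{2/3}$. Write $\log(k/\rho)=\log(\rho k)+2\log(1/\rho)$. Below window (6), this gives $\Xi\le C/\rho$. Above it, $\Xi\le Ck$. In both cases $\Xi\le C\Phi$. Inside the window, $\sqrt{k/\rho}\le k+1/\rho\le C\Phi$, so $\Xi\le C\Phi\log^8(1/\rho)$.

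For $k=1$ we have $\Xi\le C/\rho$. The first case of the preceding proof used only $B\ge D\max\{1/\rho,k\ell,\Xi\}$. It therefore gives the bound $C\Delta^{-2}[\rho^{-1}+\log(1/\alpha)]$ for every $\alpha$. Theorem 5.3 and Lemma E.3 below give the matching lower bound.

An exact edge query simulates a label with probability $3/4$ in the edge's direction. Run Algorithm 1 with $\Delta=1/4$ and $\alpha=1/20$, stop after $C/\rho$ labels, and output any cyclic triangle among the queried edges. □

## E INFORMATION BOUNDS

### E.1 Independent upsets

Fix $q\in[20\rho,1/50]$. Order the systems, and make each pair an *upset* independently with probability $q$. The earlier system wins with probability $1/2-\Delta$ on an upset, and $1/2+\Delta$ otherwise. No pair is weak, and every cyclic triangle contains an upset.

A Latin square gives $\lfloor n/3\rfloor^2$ pair-disjoint triples. Each is cyclic independently with probability $q(1-q)$. If $\rho n^2\ge C$, Chebyshev's inequality shows that Assumption 3.1 holds with probability at least $0.99$.

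Take a valid procedure achieving $k$ reports with budget $N$, stop it at that budget, and put $B=N\Delta^2$. Under the prior, it reports $k$ positive triangles with probability at least $0.89$.

Let $\Lambda_e$ be the log-likelihood ratio of the labels on $e$, for upset against non-upset. The procedure's choices contribute no likelihood factor that depends on the environment. Given the transcript, including internal randomness, the upsets are therefore independent, with odds
$$\frac q{1-q}\exp(\Lambda_e). \tag{10}$$
Say that $e$ is *opened* when $\Lambda_e$ first reaches at least $1$. Put $\psi(y)=\sqrt{1+y^2}-1$.

**Lemma E.1 (Evidence budget).** *At termination, $\mathbb E\sum_e\psi(\Lambda_e)\le25B$. The expected number of opened pairs is at most $61B$.*

*Proof.* A label moves one $\Lambda_e$ by $\pm a$, where $a=\log\frac{1+2\Delta}{1-2\Delta}\le\min\{5\Delta,\log3\}$. Given the environment and the past, the mean move is $\pm2\Delta a$. Since $|\psi'|\le1$ and $\psi''\le1$, the expected increase of $\psi$ is at most $2\Delta a+a^2/2\le25\Delta^2$. The same bound holds if each $\Lambda_e$ is frozen on opening. An opened pair then contributes at least $\psi(1)>25/61$. □

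For the analysis only, reveal each pair's status when it opens. By (10), it is an upset with conditional probability at most $\bar q=9q$, given the transcript so far and all earlier revelations. An unopened pair has posterior upset probability at most $3q\le0.06$.

Consequently, the probability that all reports are true and some report declares an unopened pair to be an upset is at most $0.06$. Together with (1), this shows that the following event has probability at least $0.78$:
$$\mathcal S=\{\text{there are at least $k$ reports, all true, and each contains an opened upset}\}.$$

**Lemma E.2 (Opened upsets are sparse).** *Let $B>0$. With probability at least $0.95$, every vertex set $X$ spans at most $C(1+q\sqrt B)|X|$ opened upsets.*

*Proof.* Put $M_0=\lceil6100B\rceil$ and $V=\lceil200\sqrt{M_0}\rceil$. Put $d_1=\lceil\bar q\sqrt{M_0}\rceil$ and $d_2=\lceil200\bar qV\rceil$. By Markov's inequality, with probability at least $0.98$ there are at most $M_0$ openings and at most $100\bar qM_0$ opened upsets.

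Give a system the next unused number once it belongs to $d_1$ opened upsets. On the event above, at most $200\bar qM_0/d_1\le V$ systems are numbered. Charge an upset opened with an unnumbered endpoint to that endpoint. Each system receives at most $d_1$ charges. Call the other opened upsets *inner*.

A pair of numbers can be opened at most once after both are assigned. It is then an upset with conditional probability at most $\bar q$. Any fixed $j$ pairs of numbers are therefore all inner upsets with probability at most $\bar q^{\,j}$. The probability that some $v\ge1$ of the first $V$ numbers span $d_2v$ inner upsets is at most
$$\sum_{v=1}^V\Big[\frac{\mathrm eV}v\Big(\frac{\mathrm ev\bar q}{2d_2}\Big)^{d_2}\Big]^v\le\sum_{v\ge1}\Big(\frac{\mathrm e}{100}\Big)^v<0.03,$$
because $\mathrm ev\bar q/(2d_2)\le v/(100V)$. Outside these events, every $X$ spans at most $(d_1+d_2)|X|$ opened upsets. □

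### E.2 Proof of Theorem 5.3

*The search term.* Take $q=20\rho$. The event $\mathcal S$ requires an opened upset, and the expected number of these is at most $9q\cdot61B$. Hence $B\ge c/\rho$.

*The number of supporting pairs.* Put $\Phi_2=\min\{k\ell,(k\ell/\rho)^{2/3}\}$. It remains to show $B\ge c\Phi_2$. We may assume $B\le\Phi_2$. We may also assume that $\ell$ exceeds a large constant, since otherwise $k\ell\le C$ and the search term suffices. Take
$$q=\max\{20\rho,\ (k\ell)^{-1/2}/50\}.$$
Since $\Phi_2\le k\ell$ and $\rho\Phi_2^{3/2}\le k\ell$, we have $1+q\sqrt B\le22k\ell/\Phi_2$.

Let $G$ be the graph of pairs occurring in reports, and let $s$ be its number of edges. On $\mathcal S$, each report consists of a vertex $v$ and an opened upset inside the $G$-neighborhood of $v$. On the event of Lemma E.2,
$$k\le C(1+q\sqrt B)\sum_v\deg_G(v),\qquad\text{so}\qquad s\ge c\Phi_2/\ell. \tag{11}$$
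If $k\ell\le\rho^{-2}$, then $q\Phi_2\ge\sqrt{k\ell}/50$. Otherwise $q\Phi_2\ge\rho^{1/3}(k\ell)^{2/3}\ge\sqrt{k\ell}$. In both cases,
$$qs\ge c\sqrt{k/\ell}. \tag{12}$$

*The evidence on supporting pairs.* By (1) and Markov's inequality, with probability at least $0.9$ the posterior probability of a false report is at most $10\alpha\le1/2$. By Lemma E.1, with probability at least $0.99$ we have $\sum_e\psi(\Lambda_e)\le2500B$. Some outcome therefore lies in both of these events, in $\mathcal S$, and in the event of Lemma E.2. Fix such an outcome.

For $e\in G$, let $\pi_e$ be the posterior probability that its reported direction is wrong. Independence gives $\prod_{e\in G}(1-\pi_e)\ge1-10\alpha$, so $\sum_{e\in G}\pi_e\le20\alpha$. At least $s/2$ pairs thus have $\pi_e\le40\alpha/s$. By (10), $\pi_e\ge q\exp(-|\Lambda_e|)$ for either reported direction. Since $\psi(y)\ge|y|-1$,
$$2500B\ge\frac s2\log\frac{qs}{40\mathrm e\alpha}.$$
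By (12), the logarithm is at least $\ell/2-\frac12\log\ell-C\ge\ell/4$. Now (11) gives $B\ge c\Phi_2$. □

For extremely small $\alpha$, one report needs slightly more than $\Phi$ records.

**Lemma E.3 (Confirming one report).** *If $\rho n^2\ge C$, then $N^*(1)\ge c\Delta^{-2}\log(1/\alpha)$.*

*Proof.* Take $q=1/50$. As above, some outcome has a report with posterior error at most $10\alpha$, and has $\sum_e\psi(\Lambda_e)\le2500B$. Each pair of this report satisfies $q\exp(-|\Lambda_e|)\le10\alpha$. Hence $2500B\ge\log(1/\alpha)-C$. Together with $B\ge c/\rho$, this proves the claim. □

### E.3 Proof of Proposition 5.6

We use the extremal example of Fox & Sudakov (2008). Form $d=\lfloor1/(10\rho)\rfloor$ blocks, each consisting of three transitive groups of size $\nu=\lfloor n/(3d)\rfloor$ that beat one another cyclically. Order the blocks and any leftover systems transitively, and give every pair gap $\Delta$.

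Each block contains $\nu^2$ pair-disjoint cyclic triangles. For $n\ge C/\rho$, this gives $\operatorname{fas}(T)\ge d\nu^2\ge\rho n^2$. The total number of cyclic triangles is $d\nu^3\le C\rho^2n^3$.

Relabel the systems uniformly at random. A graph with $P$ edges has at most $P^{3/2}$ triangles, and each is cyclic with probability at most $C\rho^2$. Therefore $0.9k\le C\rho^2P^{3/2}$. □
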